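# A short proof of asymptotic normality and consistency for a conditional independence test for time series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main limit theorem of Cai, Fang, Lin, and Tang (2024), which states that their kernel test for absolutely regular time series is asymptotically normal under the null hypothesis and consistent against fixed alternatives. The whole effect of estimating the residuals is written as one fourth-order statistic and removed by one elementary moment inequality. The same inequality reduces the leading term to independent blocks and handles the variance estimator. The only probabilistic limit theorem quoted is the martingale central limit theorem. The martingale difference assumption on the residuals is not needed.

**KEYWORDS:** absolute regularity, conditional independence, Hoeffding decomposition, moment test, U-statistic

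## 1 | INTRODUCTION

Causal effects of macroeconomic policy are often identified by assuming that, given observed controls, the policy choice is independent of the potential outcomes; see Angrist and Kuersteiner (2011). Cai, Fang, Lin, and Tang (2024) used auxiliary variables to turn this conditional independence (CI) assumption into a conditional moment restriction. They tested the restriction with a statistic of the type studied by Fan and Li (1996) and Li (1999). Their Theorem 1 gives the null distribution of the test and its consistency.

The theorem has two difficulties: the residuals are estimated nonparametrically from the same dependent sample, and the leading term is a degenerate U-statistic whose kernel changes with the sample size. Cai et al. (2024) split the statistic into six terms and split one of these into three. They bounded the seven remainders by citing lemmas A.1–A.6 of Li (1999). For the leading term they cited a central limit theorem of Hjellvik, Yao, and Tjøstheim (1998), which involves six families of mixed moments. Other such theorems are available, for example in Fan and Li (1999), Kim, Luo, and Kim (2011), and Liu (2026), but substituting one of them leaves the first difficulty untouched. Even for independent data, the analysis of a related test by Lavergne, Maistre, and Patilea (2014) has ten remainder terms.

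The proof below uses none of these results and has a single remainder. Its kernel is dominated by a product of three weights along a path with four vertices, and each weight has a bounded integral in either argument. This structure disposes of the terms with nearby time indices. Together with the usual bias bound, it also controls all the Hoeffding projections in a few lines. Geometric mixing then costs only powers of $\log N$.

The individual tools are classical. The fourth-order representation is used by Fan and Li (1996) and Lavergne and Vuong (2000), and the bias calculation follows Robinson (1988). The moment inequality combines the decomposition of Hoeffding (1948) with the isolated-index argument of Yoshihara (1976); Liu (2026) counts clusters of indices in a similar way. Blocking was applied to degenerate U-statistics by Takahata and Yoshihara (1987) and Fan and Li (1999), and the martingale computation for independent blocks is that of Hall (1984). Treating the variance estimator through uniform convergence of the residuals follows Lavergne et al. (2014). The contribution here is the short route through these tools.

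Section 2 states the assumptions and results, and Section 3 concludes. The Appendix contains the complete proofs.

## 2 | TESTING PROCEDURES

### 2.1 | Framework

As in Cai et al. (2024), the policy choice $B_t$ takes values in a finite set $\{b_0,\dots,b_J\}$, the controls are $M_t\in\mathbb R^q$, and the auxiliary variables are $A_t\in\mathbb R^p$. Put $d=p+q$, $G_t=(A_t',M_t')'$ and $Z_t=(B_t,G_t)$. Under their Assumption 2 on the auxiliary variables, CI implies the null hypothesis in

$$\mathcal H_0:\ E(B_t|G_t)=E(B_t|M_t)\ \text{a.s.}\qquad\text{versus}\qquad \mathcal H_1:\ P\{E(B_t|G_t)=E(B_t|M_t)\}<1 .$$

Let $f$ and $f_G$ be the densities of $M_t$ and $G_t$. Define $\gamma(x)=E(B_t|M_t=x)$, $\alpha_t=B_t-\gamma(M_t)$ and $\sigma^2(g)=E(\alpha_t^2|G_t=g)$. We exclude the trivial case $\alpha_t=0$ a.s., in which the limiting variance is zero and the studentized statistic can be $0/0$.

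### 2.2 | Testing statistic

Let $L$ and $K$ be kernels on $\mathbb R^d$ and $\mathbb R^q$, with bandwidths $a$ and $a_1$. For a possible value $z=(b,g)$ of $Z_t$, let $x$ denote the $M$-component of $g$, and set

$$u(z)=\{b-\gamma(x)\}f(x),\qquad \varphi(z,z')=\frac{b-b'}{a_1^q}K\Big(\frac{x'-x}{a_1}\Big),\qquad W(z,z')=\frac1{a^d}L\Big(\frac{g-g'}{a}\Big).$$

The density-weighted residual, written $\widehat\alpha_t\widehat f_{M_t}$ by Cai et al. (2024), equals $\widehat u_t=(N-1)^{-1}\sum_{j\ne t}\varphi(Z_t,Z_j)$. Their statistic and variance estimator are

$$U_N=\frac{1}{N(N-1)}\sum_{t}\sum_{s\neq t}\widehat u_t\widehat u_sW(Z_t,Z_s),\qquad 
\widehat\sigma_U^2=\frac{a^d}{N(N-1)}\sum_t\sum_{s\neq t}\widehat u_t^2\widehat u_s^2W^2(Z_t,Z_s).$$

Only the following parts of their Assumptions 3–6 are needed. The classes $\Upsilon_\mu$ and $\mathfrak U_\mu^\alpha$ are recalled in the Appendix.

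**Assumption 1.** The process $\{Z_t\}$ is strictly stationary and absolutely regular, with $\beta(t)\le C\rho^t$ for some $0<\rho<1$.

**Assumption 2.** There are constants $\varsigma>1$ and $\Xi<\infty$ such that, for any set $\tau$ of at most four times, $(G_t)_{t\in\tau}$ has a density $f_\tau$ satisfying, for some function $\Lambda_\tau$,

$$|f_\tau(y+v)-f_\tau(y)|\le\Lambda_\tau(y)\|v\|\quad\text{for }\|v\|_\infty\le1,\qquad \int\Lambda_\tau(y)\|y\|^{2\varsigma}dy\le\Xi .$$

**Assumption 3.** The density $f_G$ is bounded. For an integer $\mu\geq2$ and some $\iota>0$, $f\in\mathfrak U_\mu^\infty$ and $\gamma\in\mathfrak U_\mu^{4+\iota}$.

**Assumption 4.**

(i) $K$ and $L$ are product kernels. The factor of $K$ lies in $\Upsilon_\mu$, and that of $L$ is nonnegative and lies in $\Upsilon_2$.

(ii) $a_1\to0$, $a=O(N^{-\bar\alpha})$ for some $\bar\alpha>0$, $Na^d\to\infty$, $a^d/a_1^{2q}\to0$ and $Na^{d/2}a_1^{2\mu}\to0$.

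**Theorem 1.** *Let Assumptions 1–4 hold. Under either hypothesis, $\widehat\sigma_U^2$ converges in probability to*

$$\sigma_U^2=E\big[f^4(M_t)f_G(G_t)\sigma^4(G_t)\big]\int L^2(v)\,dv>0 .$$

*Moreover, $\widetilde U_N=Na^{d/2}U_N/(\sqrt2\,\widehat\sigma_U)$ has the following properties.*

*(1) Under $\mathcal H_0$, $\widetilde U_N\to\mathcal N(0,1)$ in distribution.*

*(2) Under $\mathcal H_1$, $P(\widetilde U_N>O_N)\to1$ for every nonrandom sequence $O_N=o(Na^{d/2})$.*

**Remark 1.** This is Theorem 1 of Cai et al. (2024), with one misprint corrected. Their formula for $\sigma_U^2$ has $f^2$ in place of $f^4$, although each of $\widehat u_t^2$ and $\widehat u_s^2$ contributes a factor $f^2$. The correction does not affect $\widetilde U_N$. The condition $Na^d\to\infty$ is invoked in their proof, and it follows from their restriction $\bar\alpha<7/(8d)$ when $a$ has exact order $N^{-\bar\alpha}$. That restriction is not otherwise needed here. Nor are their martingale difference condition 3(ii) and their Lipschitz conditions 4(i) and 5(ii).

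Their bias-corrected statistic is

$$U_N'=\frac{(N-1)^2}{(N-2)(N-3)}U_N-\frac{\Gamma_{N,1}+2\Gamma_{N,2}}{N-3},$$

where $\Gamma_{N,1}$ and $\Gamma_{N,2}$ are the averages, over distinct $t,s,j$, of $\varphi(Z_t,Z_j)\varphi(Z_s,Z_j)W(Z_t,Z_s)$ and $\varphi(Z_t,Z_s)\varphi(Z_s,Z_j)W(Z_t,Z_s)$, respectively. Their second theorem follows with almost no extra work.

**Theorem 2.** *Theorem 1 remains true with $U_N'$ in place of $U_N$.*

## 3 | CONCLUSION

The null distribution and consistency of the test follow from a bound on products of kernel weights, a second-moment inequality and the martingale central limit theorem. The argument uses the boundedness of the policy choice, which is part of the framework of Cai et al. (2024). It makes no claim about unbounded responses, which the regression tests cited above allow, or about the separate propensity score statistic in Section 2.3 of Cai et al. (2024).

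## APPENDIX. MATHEMATICAL PROOFS

The two classes below are those of Robinson (1988), for integer $\mu$.

**Definition 1.** $\Upsilon_\mu$ consists of the even functions $k$ on $\mathbb R$ with integral one, vanishing moments of orders $1,\dots,\mu-1$, and $|k(v)|\le C(1+|v|^{\mu+1+c})^{-1}$ for some $C,c>0$.

**Definition 2.** A function $h$ lies in $\mathfrak U_\mu^\alpha$ if, for some $\rho_0>0$, its Taylor polynomial $Q_x$ of degree $\mu-1$ at $x$ satisfies $|h(x+v)-Q_x(v)|\le\Delta(x)\|v\|^\mu$ for $\|v\|<\rho_0$. Here $\Delta(x)$ and the coefficients of $Q_x$, including $h(x)$, must have finite $\alpha$th moments at $x=M_t$, or be bounded if $\alpha=\infty$.

Throughout, $N$ is large and $C$ is a constant that may change from line to line. We write $Z,Z'$ for independent copies of $Z_1$. Norms of functions of $z_1,\dots,z_k$ refer to *independent* copies of $Z_1$. Put

$$\delta=a^d,\qquad \lambda=a_1^{-q},\qquad \varepsilon=a_1^{2\mu},\qquad m=\lceil\log^2N\rceil .$$

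Assumption 4(ii) gives

$$\delta=O(N^{-\bar\alpha d}),\qquad N\delta\to\infty,\qquad \lambda\delta^{1/2}\to0,\qquad N\delta^{1/2}\varepsilon\to0. \tag{A1}$$

In particular, $\lambda/N$ and $\varepsilon$ are $o(N^{-1/2})$.

Let $\kappa(z,z')=1+\lambda|K((x'-x)/a_1)|$. The weights $\kappa$ and $W$ are symmetric and nonnegative. Since $B_t$, $f$ and $f_G$ are bounded,

$$|u|\le C,\qquad|\varphi|\le C\kappa,\qquad \kappa\le C\lambda,\qquad W\le C/\delta,\qquad \sup_zE\{\kappa(z,Z)+W(z,Z)\}\le C. \tag{A2}$$

Call a tuple of times *separated* if any two of its entries differ by more than $m$. Call a quantity *negligible* if it is $O(N^{-c})$ for every $c$.

Mixing enters only as follows. The coefficient $\beta(m)$ bounds the total variation distance between the joint law of a past and a future at distance at least $m$ and the product of their laws. By induction, the joint law of $n\le N$ successive groups of observations with such gaps is within $n\beta(m)$ of the product law, and $n\beta(m)$ is negligible. So, in the expectation of a function bounded by a fixed power of $N$, each of the following changes has a uniformly negligible cost:

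- treating the observations at a separated tuple as independent;
- replacing an observation by an independent copy when its time is *isolated*, that is, more than $m$ from all other times involved.

For the second, make the earlier observations, the isolated one and the later ones independent, and then rejoin the first and last groups.

### A.1 Proof of Theorem 1

*Proof.* Put $W_1=W$ and $W_2=\delta W^2\le CW$. For $i=1,2$, the function $v_i(g)=E\{u^i(Z_t)|G_t=g\}f_G(g)$ is bounded and integrable. Continuity of translation in $L^2(\mathbb R^d)$ and dominated convergence give

$$E\{u^i(Z)u^i(Z')W_i(Z,Z')\}=\iint L^i(w)v_i(g)v_i(g-aw)\,dg\,dw\ \longrightarrow\ \theta_i:=\int L^i\int v_i^2 . \tag{A3}$$

Here $\theta_2=\sigma_U^2$. Because $f(M_t)>0$ a.s., we have $\theta_2>0$, and $\theta_1>0$ under $\mathcal H_1$. Under $\mathcal H_0$, $v_1=0$ a.e., so

$$E\{W(z,Z)u(Z)\}=0\quad\text{for every }z. \tag{A4}$$

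Let $U_N^*$ be $U_N$ with each $\widehat u_t$ replaced by $u(Z_t)$. Lemmas 3 and 4 below show that, under $\mathcal H_0$, $N\delta^{1/2}(U_N-U_N^*)=o_p(1)$ and $N\delta^{1/2}U_N^*\to\mathcal N(0,2\theta_2)$. Lemma 5 shows that $U_N\to\theta_1$ and $\widehat\sigma_U^2\to\theta_2$ in probability under either hypothesis. This proves (1). Under $\mathcal H_1$ it gives $\widetilde U_N/(N\delta^{1/2})\to\theta_1/\sqrt{2\theta_2}>0$ in probability, which proves (2). ∎

**Lemma 1.** *(i) Take a forest whose vertices are at most four distinct times, and give each edge $\{s,t\}$ the weight $\kappa(Z_s,Z_t)$ or $W(Z_s,Z_t)$. The product of the weights has expectation at most $C$, uniformly in the times.*

*(ii) Put $\bar u(z)=E\varphi(z,Z)$ and $r=\bar u-u$. Then $|\bar u|\le C$ and $\|r\|_2^2\le C\varepsilon$.*

*Proof.* (i) Average the inequality $f_\tau(g)\le f_\tau(y)+C\Lambda_\tau(y)$ over the set $\{y:\|y-g\|_\infty\le1,\ \|y\|_\infty\ge1/2\}$, whose volume is at least one. This gives

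$$f_\tau(g)\le C\int_{\|y-g\|_\infty\le1}\{f_\tau(y)+\Lambda_\tau(y)\|y\|^{2\varsigma}\}\,dy .$$

By Fubini's theorem, the expectation is at most $C(1+\Xi)$ times the supremum of the Lebesgue integrals of the product over cubes of side two. On such a cube, each weight has integral at most $C$ in either argument. Now integrate out the leaves one at a time.

(ii) The first bound follows from (A2). With the bounded function $\psi_b=(b-\gamma)f$,

$$r(z)=\int K(w)\{\psi_b(x+a_1w)-\psi_b(x)\}\,dw .$$

Multiplying the expansions of $b-\gamma$ and $f$ writes $\psi_b(x+v)-\psi_b(x)$, for $\|v\|<\rho_0$, as a polynomial in $v$ plus a remainder of size at most $\Delta(x)\|v\|^\mu$. The polynomial has degree less than $\mu$ and no constant term. Its coefficients and $\Delta$ are square integrable at $x=M_t$. Since $\psi_b$ is bounded, the remainder bound extends to $\|v\|\geq\rho_0$ once we add to $\Delta$ a constant multiple of one plus the sum of the absolute coefficients. The polynomial integrates to zero against $K$, so $|r(z)|\le Ca_1^\mu\Delta(x)$. ∎

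For a function $F(z_1,\dots,z_k)$, let $E_i$ integrate $z_i$ against the law of $Z$. For $S\subset\{1,\dots,k\}$, put $F_S=\prod_{i\notin S}E_iF$. Write $Z_{\mathbf t}=(Z_{t_1},\dots,Z_{t_k})$.

**Lemma 2.** *Let $k\le4$, let $F$ be bounded by a fixed power of $N$, and let $T\subset\{1,\dots,N\}^k$ be any set of separated tuples. Then, up to a negligible term,*

$$E\Big\{\sum_{\mathbf t\in T}F(Z_{\mathbf t})\Big\}^2\le C|T|N^k\sum_{S}\Big(\frac mN\Big)^{|S|}\|F_S\|_2^2 .$$

*Proof.* Expanding $\prod_i\{E_i+(I-E_i)\}$ gives $F=\sum_SF^S$, where $F^S=\prod_{i\in S}(I-E_i)F_S$. Each $I-E_i$ is an orthogonal projection, so $\|F^S\|_2\le\|F_S\|_2$. It suffices to treat each $F^S$ separately.

Let $\mathbf t,\mathbf s\in T$. Suppose that some $s_i$ with $i\in S$ is more than $m$ from every entry of $\mathbf t$. Then $s_i$ is isolated, and $E\{F^S(Z_{\mathbf t})F^S(Z_{\mathbf s})\}$ is negligible because $E_iF^S=0$. At most $C|T|m^{|S|}N^{k-|S|}$ pairs $(\mathbf t,\mathbf s)$ remain. By the Cauchy–Schwarz inequality and separation, each contributes at most $\|F^S\|_2^2$ plus a negligible term. ∎

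**Lemma 3.** *Under $\mathcal H_0$, $N\delta^{1/2}(U_N-U_N^*)=o_p(1)$.*

*Proof.* The difference $U_N-U_N^*$ is the average of $D(Z_{\mathbf t})$ over the $N(N-1)^3$ tuples with $t_1\ne t_2$, $t_2\ne t_3$ and $t_3\ne t_4$, where

$$D(z_1,z_2,z_3,z_4)=\{\varphi(z_2,z_1)\varphi(z_3,z_4)-u(z_2)u(z_3)\}W(z_2,z_3).$$

This kernel is unchanged when the order of its arguments is reversed, and

$$|D|\le C\kappa(z_1,z_2)\,W(z_2,z_3)\,\kappa(z_3,z_4). \tag{A5}$$

*Tuples that are not separated.* If $\mathbf t$ has $\nu$ distinct entries, the three edges in (A5) connect $\nu$ vertices. Keep a spanning tree containing the $W$-edge, and bound the other $4-\nu$ weights by $C\lambda$. Lemma 1(i) gives $E|D(Z_{\mathbf t})|\le C\lambda^{4-\nu}$. For $\nu=4,3,2$ there are $O(mN^3)$, $O(N^3)$ and $O(N^2)$ such tuples, respectively. Their contribution to $N\delta^{1/2}(U_N-U_N^*)$ therefore has mean absolute value at most $C\delta^{1/2}(m+\lambda+\lambda^2/N)$, which tends to zero by (A1).

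*Separated tuples.* By Lemma 2, it suffices to show that $N^2\delta(m/N)^{|S|}\|D_S\|_2^2\to0$ for every $S$. We claim the following bounds, up to constants. Every entry in the last column tends to zero by (A1).

| $S$ | $\Vert D_S\Vert_2^2$ | $N^2\delta(m/N)^{\vert S\vert}\Vert D_S\Vert_2^2$ |
|---|---|---|
| empty | $\varepsilon^2$ | $(N\delta^{1/2}\varepsilon)^2$ |
| one element | $\varepsilon$ | $m\delta^{1/2}(N\delta^{1/2}\varepsilon)$ |
| $\{2,3\}$ | $\varepsilon/\delta$ | $m^2\varepsilon$ |
| any other pair | $\lambda$ | $m^2\delta^{1/2}(\lambda\delta^{1/2})$ |
| $j=3$ or $4$ elements | $\lambda^{j-2}/\delta$ | $m^2(m\lambda/N)^{j-2}$ |

For the first three rows, define $\mathcal Wh(z)=E\{W(z,Z)h(Z)\}$, and define $\mathcal K$ from $\kappa$ in the same way. By (A2) and Cauchy–Schwarz, $(\mathcal Wh)^2\le C\mathcal W(h^2)$. Hence $\|\mathcal Wh\|_2\le C\|h\|_2$, and likewise for $\mathcal K$. Since $\mathcal W$ is symmetric and $\mathcal Wu=0$ by (A4),

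$$D_\emptyset=E\{r(Z)\mathcal Wr(Z)\},\qquad D_{\{2\}}=\bar u\,\mathcal Wr,\qquad |D_{\{1\}}|\le C\mathcal K|\mathcal Wr| .$$

Also, $|D_{\{2,3\}}|\le C\{|r(z_2)|+|r(z_3)|\}W(z_2,z_3)$ and $EW^2(z,Z)\le C/\delta$. Lemma 1(ii) and reversal now give these three rows.

For the last two rows, (A2) and (A5) give $\|D\|_1\le C$, so

$$\|D_S\|_2^2\le\|D\|_1\sup|D_S|\le C\sup|D_S| .$$

- A pair other than $\{2,3\}$ contains an endpoint, say $S=\{1,i\}$. Bound $\kappa(z_1,z_2)$ by $C\lambda$. The remaining path, with $z_i$ fixed, integrates to at most $C$.
- If $|S|=3$, integrate the factor $\kappa$ that contains the missing variable, and bound the other two factors by their suprema. This gives $C\lambda/\delta$.
- If $|S|=4$, use $|D|\le C\lambda^2/\delta$. ∎

**Lemma 4.** *Under $\mathcal H_0$, $N\delta^{1/2}U_N^*\to\mathcal N(0,2\theta_2)$ in distribution.*

*Proof.* We use the martingale central limit theorem in the following form (Hall & Heyde, 1980, corollary 3.1 and the remarks following it). If a martingale difference array $X_j$ satisfies $\sum_jEX_j^4\to0$, and the sum of its conditional variances tends in probability to a constant $v$, then $\sum_jX_j\to\mathcal N(0,v)$ in distribution.

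Put $H(z,z')=\delta^{1/2}u(z)u(z')W(z,z')$, so that $N\delta^{1/2}U_N^*=(N-1)^{-1}\sum_t\sum_{s\ne t}H(Z_s,Z_t)$. By (A4) and (A3), $EH(z,Z)=0$ and $\|H\|_2^2\to\theta_2$.

*Reduction to independent blocks.* Cut the sample into $n=\lfloor N/(\ell+m)\rfloor$ blocks $\xi_1,\dots,\xi_n$ of length $\ell=m^4$, omitting $m$ observations after each block. We may discard all pairs $(s,t)$ that do not lie in two different blocks. Those that are not separated contribute $O(m\delta^{1/2})=o(1)$ in mean absolute value, by Lemma 1(i). The others form a set $T$ with $|T|=O(N^2m/\ell+N\ell)$. By Lemma 2, they contribute $O(|T|m^2/N^2)=o(1)$ in mean square. Hence

$$N\delta^{1/2}U_N^*=\frac{2\ell n}{N-1}\sum_{j=1}^nX_j+o_p(1),\qquad X_j=\frac1n\sum_{i<j}\Psi(\xi_i,\xi_j),\qquad\Psi(y,y')=\frac1\ell\sum_{s,t=1}^{\ell}H(y_s,y'_t).$$

Since $\ell n/N\to1$ and $n\beta(m)\to0$, it suffices to prove $\sum_jX_j\to\mathcal N(0,\theta_2/2)$ when the blocks are independent copies of one block $\xi$. The $X_j$ are then martingale differences, because $E\Psi(y,\xi)=0$.

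*Moments of the block kernel.* By (A2), $|\Psi|\le C\ell\delta^{-1/2}$ and $E|\Psi(y,\xi)|\le C\ell\delta^{1/2}$ for every $y$. With $R(y,y')=E\{\Psi(y,\xi)\Psi(y',\xi)\}$, these two bounds give

$$|R|\le C\ell^2,\qquad E|R(\xi_1,\xi_2)|\le C\ell^2\delta,\qquad E\Psi^4(\xi_1,\xi_2)\le C\ell^4/\delta . \tag{A6}$$

In the expansion of $E\Psi^2(\xi_1,\xi_2)$, two different pairs $(s,t)$ form a forest with two edges. The corresponding product of $H$'s has expectation $O(\delta)$ by Lemma 1(i), and passing to independent blocks changes this negligibly. Thus $E\Psi^2(\xi_1,\xi_2)=\|H\|_2^2+O(\ell^2\delta)\to\theta_2$.

*The martingale conditions.* The sum of the conditional variances is

$$V=n^{-2}\sum_{i,k=1}^n\{n-\max(i,k)\}R(\xi_i,\xi_k),\qquad\text{with}\quad EV=\frac{n-1}{2n}E\Psi^2(\xi_1,\xi_2)\to\frac{\theta_2}2 .$$

The terms with $i=k$ are independent. The terms with $i<k$ are centered and mutually orthogonal, since $ER(y,\xi)=0$. By (A6), $\operatorname{Var}V\le C\ell^4(n^{-1}+\delta)\to0$. Finally, given $\xi_j$, the variable $X_j$ is a sum of independent centered terms. Therefore

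$$\sum_jEX_j^4\le n^{-2}E\Psi^4(\xi_1,\xi_2)+3n^{-1}\sup R^2\le C\ell^4\{(n^2\delta)^{-1}+n^{-1}\}\to0 .\qquad∎$$

**Lemma 5.** *Under either hypothesis, $U_N\to\theta_1$ and $\widehat\sigma_U^2\to\theta_2$ in probability.*

*Proof.* We first show that $\max_t|e_t|=o_p(1)$, where

$$e_t=\widehat u_t-\bar u(Z_t)=\frac1{N-1}\sum_{j\ne t}\{\varphi(Z_t,Z_j)-\bar u(Z_t)\}.$$

Expand $Ee_t^6$ as $(N-1)^{-6}$ times a sum over $j_1,\dots,j_6$. Join two of the seven indices $t,j_1,\dots,j_6$ when they differ by at most $m$, and let $c$ be the number of connected components not containing $t$. If one of these $c$ components is a single index, that index is isolated and the term is negligible.

Otherwise $c\le3$, and for each $c$ there are $O(N^cm^{6-c})$ terms. Keep one factor from each of the $c$ components, and bound the other factors by $C\lambda$. The kept indices and $t$ are separated, so the term is $O(\lambda^{6-c})$ by (A2). Hence $Ee_t^6\le C(m\lambda/N)^3=o(1/N)$ uniformly in $t$. Markov's inequality and a union bound give the claim.

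Now $U_N$ and $\widehat\sigma_U^2$ are the averages of $\widehat u_t^i\widehat u_s^iW_i(Z_t,Z_s)$ over $s\ne t$, for $i=1$ and $i=2$. The function $\bar u$ is bounded, and the average of $W(Z_t,Z_s)$ is $O_p(1)$ by Lemma 1(i). So, with error $o_p(1)$, we may instead average

$$F(z,z')=\bar u^i(z)\bar u^i(z')W_i(z,z'),\qquad |F|\le CW .$$

By Lemma 1(ii) and (A2), $F_\emptyset$ differs from the left side of (A3) by at most $C\|r\|_1\to0$. Hence $F_\emptyset\to\theta_i$.

In the average of $F-F_\emptyset$, the pairs that are not separated contribute $O(m/N)$ in mean absolute value, by Lemma 1(i). By (A2), $F_{\{1\}}$ and $F_{\{2\}}$ are bounded and $\|F\|_2^2\le C/\delta$. Lemma 2, applied to $F-F_\emptyset$, shows that the separated pairs contribute $O\{m/N+m^2/(N^2\delta)\}=o(1)$ in mean square. ∎

### A.2 Proof of Theorem 2

*Proof.* In each summand of $\Gamma_{N,1}$ and $\Gamma_{N,2}$, bound the first factor $\varphi$ by $C\lambda$ and apply Lemma 1(i) to the other two factors. This gives $E|\Gamma_{N,1}|+E|\Gamma_{N,2}|\le C\lambda$. Under either hypothesis, therefore,

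$$N\delta^{1/2}U_N'=\{1+O(N^{-1})\}N\delta^{1/2}U_N+O_p(\lambda\delta^{1/2}).$$

The last term is $o_p(1)$ by (A1), so both conclusions follow as in the proof of Theorem 1. ∎
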